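\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\lab}{lab}
\DeclareMathOperator{\re}{Re}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\begin{document}
\title{Learning Many Quantum Outcome Distributions for the Price of One}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\textit{Shadow tomography} of $K$-outcome measurements asks for the outcome distributions of $M$ given POVMs on an unknown $d$-dimensional state, each to total variation distance $\epsilon$. Gong and Aaronson solved it with $\tilde O(K\log^2M\log d/\epsilon^4)$ copies. Recent results for two outcomes imply the bounds $O((K+\log M)\sqrt{\log d}/\epsilon^3)$ and $O((K+\log M)^2/\epsilon^2)$. We prove that
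\[
O(K/\epsilon^2)+\poly(\log M,\log d,1/\epsilon)
\]
copies suffice, with an absolute constant in the first term. We also prove a dimension-free bound, which equals $O(K/\epsilon^2)$ for every $d$ and $\epsilon$ when $M\le\poly(K)$. A single classical distribution already requires $\Omega(K/\epsilon^2)$ samples. Thus, once the number of outcomes is large enough, learning many incompatible measurements costs only a constant factor more than learning one. The main tool is a theorem showing that a pretty good measurement on a random number of copies is accurate for many vector-valued quantities simultaneously.
\end{abstract}

\section{Introduction}

An experiment on a quantum system produces a sample from a distribution, and a basic learning task is to predict that distribution. For one measurement with $K$ outcomes, a histogram of $O(K/\epsilon^2)$ runs is accurate to total variation distance $\epsilon$. For many measurements the task is harder, because a copy spent on one of them is in general useless for the others. Full state tomography predicts all measurements, but takes $\Theta(d^2/\epsilon^2)$ copies in dimension $d$ \cite{Haah,OW}.

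Aaronson's \textit{shadow tomography} \cite{Aar} avoids this cost for a given list of two-outcome measurements. After the improvement of B\u{a}descu and O'Donnell \cite{BO}, Gong and Aaronson \cite{GA} treated $M$ measurements with $K$ outcomes and obtained
\[
N=\tilde O\!\left(\frac{K\log^2M\log d}{\epsilon^4}\right).
\]
The two-outcome problem advanced considerably in 2026 \cite{COPW,JHL,GPSTW}, and these advances give better bounds for general $K$. Except at very high precision, however, the resulting bounds still multiply the classical cost $K/\epsilon^2$ by a growing factor. We show that for large $K$ no such factor is needed.

\subsection{Our Results}

Throughout, $M,K,d\ge2$ and $0<\epsilon,\delta\le1/2$, unless stated otherwise.

\begin{problem}[Shadow Tomography of $K$-outcome Measurements \cite{GA}]\label{prob}
We are given POVMs $\mathcal M_i=(E_{i,1},\dots,E_{i,K})$ for $i\in[M]$, and copies of an unknown state $\rho$ on $\mathbb C^d$. Write $p_i(\rho)=(\Tr E_{i,a}\rho)_{a\in[K]}$. Output distributions $b_1,\dots,b_M$ such that, with probability at least $1-\delta$, $d_{TV}(b_i,p_i(\rho))\le\epsilon$ for all $i$.
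\end{problem}

Our first result moves all dependence on $M$ and $d$ into an additive term.

\begin{theorem}\label{thm:add}
Problem~\ref{prob} can be solved with
\[
N=O\!\left(\frac{K+(\epsilon^{-1}+\log M+\log d)^{72}}{\epsilon^2}\left(1+\frac{\log(1/\delta)}{\log K}\right)\right)
\]
copies. For constant $\delta$ this is $O(K/\epsilon^2)+\poly(\log M,\log d,1/\epsilon)$.
\end{theorem}

We have not optimized the exponent $72$. Our second result involves no dimension and scales as $\epsilon^{-2}$ at every accuracy.

\begin{theorem}\label{thm:free}
Problem~\ref{prob} can be solved with
\[
N=O\!\left(\frac{K+K^{2/3}\log M}{\epsilon^2}\left(1+\frac{\log(M/\delta)}{\log K}\right)\right)
\]
copies, in any finite dimension.
\end{theorem}

Together with the classical lower bound, these theorems determine the sample complexity up to a constant factor in two regimes.

\begin{corollary}\label{cor:tight}
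Let $K\le d$, let $\delta=1/3$, and let $\epsilon$ be below a suitable absolute constant. The worst-case sample complexity of Problem~\ref{prob} is $\Theta(K/\epsilon^2)$ if either
\begin{itemize}
\item[(i)] $\log M$, $\log d$ and $1/\epsilon$ are all at most $K^{1/72}$; or
\item[(ii)] $M\le K^c$ for a fixed $c$, with no further restriction on $d$ or $\epsilon$.
\end{itemize}
\end{corollary}

Our procedures are information-theoretic. Like those of \cite{JHL,GPSTW}, and unlike the online procedure of \cite{GA}, they need the whole list of measurements in advance. The improvement concerns large $K$. At $K=2$, Theorem~\ref{thm:free} gives the best known dimension-free bound and does not improve it.

\subsection{Techniques}

By the minimax theorem we may assume that the state is $\psi_x$, with $x$ drawn from a known prior. The \textit{pretty good measurement} (PGM) returns a guess $y$. Its mean squared error is at most twice the optimum for every vector-valued function of $x$ \cite{MLW}. With $O(K/\epsilon^2)$ copies, it therefore gets each fixed distribution right with constant probability. Our task is to get all of them right without paying for $\log M$ repetitions.

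The pair $(x,y)$ can be obtained by measuring the two halves of a bipartite state whose coefficient matrix is the square root of a Gram matrix. Give the halves to Alice and Bob. Suppose that a short \textit{sketch} of $x$, such as a few more copies of $\psi_x$, lets anyone who knows $y$ find a measurement on which $x$ and $y$ disagree. We add a random number of sketches to the ensemble, which makes the second difference of its entropy small. We show that Alice and Bob can then each extract a sketch of the other's variable by local operations.

Consequently they can agree, without communication, on the index of a failed measurement if there is one. Their agreement splits the coefficient matrix, approximately, into positive semidefinite pieces, one for each index. The comparison between the PGM and other estimators needs only positivity, so it applies to each piece separately. On piece $i$ it says that measurement $i$ usually succeeds, whereas by construction it fails there. Hence these pieces have small total weight. This is Theorem~\ref{thm:pgm}.

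For Theorem~\ref{thm:add}, a preliminary stage makes the relevant distances nearly affine in the state, so that a few copies form a sketch. For Theorem~\ref{thm:free}, the sketches are coherent states used only in the analysis. A second entropy argument shows that withholding them barely changes the result of an identity test that detects failure.

\subsection{Related Works}

\textbf{Shadow tomography with two outcomes.} Total variation distance is a maximum over subsets of outcomes, so Problem~\ref{prob} reduces to estimating $M2^K$ two-outcome measurements. For constant $\delta$, this gives the following comparison.
\begin{center}
\begin{tabular}{ll}
\hline
Gong and Aaronson \cite{GA} & $\tilde O(K\log^2M\log d/\epsilon^4)$\\
From Chen, O'Donnell, Pelecanos and Wright \cite{COPW} & $O((K+\log M)\sqrt{\log d}/\epsilon^3)$\\
From Jeronimo et al.\ \cite{JHL} or Grewal et al.\ \cite{GPSTW} & $O((K+\log M)^2/\epsilon^2)$\\
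From Pelecanos, Spilecki and Wright \cite{PSW} & $O((K+\log M)/\epsilon^2)$ if $\epsilon=O(1/d)$\\
\hline
Theorem~\ref{thm:add} & $O(K/\epsilon^2)+\poly(\log M,\log d,1/\epsilon)$\\
Theorem~\ref{thm:free} & $O(K/\epsilon^2)$ if $M\le\poly(K)$\\
\hline
\end{tabular}
\end{center}

\textbf{Pretty good measurements.} The closest works are \cite{JHL,GPSTW}. We take from them the plan of combining a PGM with minimax, which goes back to Harrow and Winter \cite{HW} in state discrimination. We also use their theorem as a subroutine. Rotated PGMs on a random number of copies appear in \cite{JHL}, and the last step of Section~\ref{sec:free} develops that idea. Lemma~\ref{lem:compare} is a bounded-loss variant of the factor-two bound of Mishra, Lami and Wilde \cite{MLW}. Lemma~\ref{lem:strip} is a form of the interpolation argument behind universal recovery maps \cite{JRSWW}. Grewal et al.\ observe that the error probability of a PGM may decay only polynomially in the number of copies, which obstructs a direct union bound. Theorem~\ref{thm:pgm} controls all measurements without a union bound over the PGM's errors.

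\textbf{Classical inference.} Adding a random amount of side information to force concentration is the pinning method of Bayesian inference \cite{Mon,Bar}. Our distance estimator and identity test are standard collision and $\chi^2$ statistics; compare \cite{ADK}. We break near-ties with exponential shifts, as in \cite{MPX}.

\section{Preliminaries}

Logarithms are natural, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|_2$ is the Hilbert--Schmidt norm. All implicit constants in the proofs are absolute.

\subsection{Classical Probability Theory}

For positive weights $w=(w_a)_{a\in[K]}$, put $\|q\|_w^2=\sum_aw_aq_a^2$. By Cauchy--Schwarz,
\begin{equation}\label{eq:tv}
\sum_a1/w_a\le2\quad\Longrightarrow\quad d_{TV}(p,q)\le\|p-q\|_w .
\end{equation}
We write $\sqrt w\,q$ for the vector $(\sqrt{w_a}\,q_a)_a$.

We use the \textit{median trick} in pseudometric spaces. Suppose each of $b$ independent estimates is within $\epsilon$ of the truth except with probability $f\le1/4$. Select one that is within $2\epsilon$ of more than half of them. Except with probability $(4f)^{b/2}$, such an estimate exists and every such estimate is within $3\epsilon$ of the truth.

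\subsection{Concentration of Random Vectors}

If $A$ is a sample from $q$ and $e_A$ is the corresponding basis vector, then $\xi=\sqrt w\,(e_A-q)$ has mean zero and covariance $\Sigma\preceq\diag(w_aq_a)$.

\begin{lemma}\label{lem:hist}
Suppose $w_a\le K$ and $w_aq_a\le\Lambda$ for all $a$. The empirical distribution $\hat q$ of $k\ge K$ samples from $q$ satisfies $\E\|\hat q-q\|_w^2\le K/k$. For $0<t\le\min\{K/(2\Lambda),\sqrt K/2\}$,
\[
\Pr\big[\|\hat q-q\|_w>4\sqrt{K/k}\big]\le e^{-t}.
\]
\end{lemma}
\begin{proof}
We have $\Tr\Sigma\le K$, $\Sigma\preceq\Lambda\I$, and $|\xi|\le b:=\sqrt{2K}$. So $Y=|\xi_1+\dots+\xi_k|$ has $\E Y^2\le kK$. Bousquet's inequality \cite{Bou} states that, except with probability $e^{-t}$,
\[
Y\le\E Y+\sqrt{2t(k\Lambda+2b\,\E Y)}+bt/3 .
\]
The right side is at most $2\E Y+\sqrt{2tk\Lambda}+4bt/3\le4\sqrt{kK}$.
\end{proof}

\begin{lemma}\label{lem:coll}
Fix $w$ and $c\in\R^K$. For a distribution $q$, put $\Delta=\|q-c\|_w$ and $s=(\sum_aw_a^2q_a^2)^{1/2}$. From $r\ge2$ samples of $q$ one can compute an unbiased estimate of $\Delta^2$ with variance at most $4\Delta^2s/r+4s^2/r^2$.
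\end{lemma}
\begin{proof}
Let $\mu=\sqrt w\,(q-c)$. Average the inner products of the vectors $\mu+\xi_j=\sqrt w\,(e_{A_j}-c)$ over pairs of distinct samples. The mean is $|\mu|^2$ and the variance is $\frac4r\mu^T\Sigma\mu+\frac2{r(r-1)}\Tr\Sigma^2$. Finally, $\|\Sigma\|_2\le s$.
\end{proof}

\begin{lemma}\label{lem:test}
For a distribution $p$, put $w^p_a=1/(p_a+1/K)$. There is a test on $r\ge2\sqrt K/\epsilon^2$ samples of $q$ that accepts if $\|q-p\|_{w^p}\le\epsilon/2$ and rejects if $d_{TV}(p,q)>\epsilon$, with error probability $O(\sqrt K/(r\epsilon^2))$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:coll} with $w=w^p$ and $c=p$, and reject if the estimate exceeds $\epsilon^2/2$. Since $w_ap_a\le1$ and $w_a\le K$, we have $s\le\sqrt K(1+\Delta)$. With $\Delta_*=\max\{\Delta,\epsilon\}$ this gives $s/(r\Delta_*^2)\le2\sqrt K/(r\epsilon^2)\le1$. So the variance is $O(\Delta_*^4\sqrt K/(r\epsilon^2))$. By \eqref{eq:tv}, an error in either case requires a deviation of at least $\Delta_*^2/4$. Apply Chebyshev's inequality.
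\end{proof}

\subsection{States and Measurements in Quantum Information}

An \textit{effect} is an operator $0\preceq E\preceq\I$. For any effect and any vectors $\alpha,\alpha'$,
\begin{equation}\label{eq:move}
\bra\alpha E\ket\alpha\le2\bra{\alpha'}E\ket{\alpha'}+2\|\alpha-\alpha'\|^2 .
\end{equation}
We write $S$ for von Neumann entropy and $D(\rho\|\sigma)=\Tr\rho(\log\rho-\log\sigma)$. Powers and logarithms of positive semidefinite matrices are taken on their supports. A bar denotes complex conjugation in a fixed basis. We use two results as black boxes.

\begin{theorem}[{\cite[Theorem 1.2]{JHL}, \cite[Theorem 1.1]{GPSTW}}]\label{thm:binary}
In any finite dimension, the expectations of $m\ge2$ given effects can all be estimated to within $\zeta$, except with probability $f$, from $O(\zeta^{-2}\log m\log(m/f))$ copies.
\end{theorem}

\begin{theorem}[{Random purification \cite[Lemma 2.11]{TWZ}}]\label{thm:purify}
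For all $d$ and $N$ there is a channel that maps $\rho^{\otimes N}$, for every state $\rho$ on $\mathbb C^d$, to $\E_\psi(\ket\psi\bra\psi)^{\otimes N}$, where $\psi\in\mathbb C^d\otimes\mathbb C^d$ is a uniformly random purification of $\rho$.
\end{theorem}

Replacing $\mathcal M_i$ by $\mathcal M_i\otimes\I$, we may therefore assume that the unknown state is a pure state $\psi$ in dimension $d^2$.

The next lemma turns small entropy differences into small distances between vectors.

\begin{lemma}\label{lem:strip}
Let $h$ be a finite linear combination of functions $z\mapsto\lambda^z$ with $\lambda>0$. Suppose that $|h|\le1$ on the lines $\re z=0$ and $\re z=1/2$, that $h(0)=1$, and that $h'(0)=-\Delta$ is real. Then $\Delta\ge0$, and for $0<\theta\le1$,
\[
\frac1\theta\int_0^\theta\big(1-\re h(\tfrac12+\ii\tau)\big)\,d\tau=O(\Delta/\theta).
\]
\end{lemma}
\begin{proof}
The function $g=1-\re h$ is bounded and harmonic on the strip, and nonnegative on its boundary. The Poisson formula gives, for $0<s<1/2$,
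\[
g(s)\ge\int_0^1\frac{\sin2\pi s}{\cosh2\pi\tau+\cos2\pi s}\,g(\tfrac12+\ii\tau)\,d\tau .
\]
Divide by $s$ and let $s\to0$.
\end{proof}

\subsection{Bayesian Learning Settings and Pretty Good Measurements}

\begin{lemma}\label{lem:minimax}
Let $\mathcal S$ be a set of pure states in a finite-dimensional space, and let $\mathcal D$ be a finite set of pseudometrics on $\mathcal S$, each bounded by trace distance. Suppose that for every finitely supported distribution of $(\psi,\Delta)\in\mathcal S\times\mathcal D$, some measurement on $\psi^{\otimes N}$ returns a state $\psi'$ from the support with $\Pr[\Delta(\psi,\psi')>\epsilon]\le f$, where $f>0$. Then one measurement on $N$ copies achieves $\Pr[\Delta(\psi,\psi')>2\epsilon]\le2f$ for every $(\psi,\Delta)$.
\end{lemma}
\begin{proof}
Take a finite net $\mathcal N\subseteq\mathcal S$ of radius $\min\{\epsilon,f/N\}$ in trace distance. The POVMs with outcomes in $\mathcal N$ form a compact convex set, and the failure probability is bilinear in the POVM and the distribution on $\mathcal N\times\mathcal D$. The minimax theorem gives one POVM with failure at most $f$ for every pair in $\mathcal N\times\mathcal D$. Passing from a net point to a nearby state adds at most $\epsilon$ to the distance and $f$ to the probability.
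\end{proof}

Consider a finite ensemble of unit vectors $\vartheta_x$ with probabilities $\pi_x>0$ and average state $\sigma$. For $z=\frac12+\ii\tau$, the \textit{$\tau$-rotated PGM} has effects
\[
\pi_y\,\sigma^{-\bar z}\ket{\vartheta_y}\bra{\vartheta_y}\sigma^{-z},
\]
completed arbitrarily on $\ker\sigma$. The case $\tau=0$ is the PGM. Define the \textit{Gram matrix} by $G(x,y)=\sqrt{\pi_x\pi_y}\,\langle\vartheta_y|\vartheta_x\rangle$. For $W=\sum_x\sqrt{\pi_x}\ket{\vartheta_x}\bra x$ we have $WW^*=\sigma$, $W^*W=G^T$, and $W^*\sigma^{-z}W=(W^*W)^{\bar z}$. Hence $S(G)=S(\sigma)$, and the input $x$ and the outcome $y$ have joint law
\[
P^\tau(x,y)=|G^{\bar z}(x,y)|^2 .
\]

\begin{lemma}\label{lem:rotate}
For any function $v$ with values in $\R^K$ and any integer $m\ge1$,
\[
P^\tau\big[|v(x)-v(y)|>20\big]\le2^{-m}+2^mP^0\big[|v(x)-v(y)|>10\big]+2\cdot4^m|\tau| .
\]
\end{lemma}
\begin{proof}
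For $g\in\R^K$ let $U=\diag(e^{\ii g\cdot v(x)})$. If $G$ has positive eigenvalues $\lambda_j$ with eigenvectors $\ket j$, then
\[
\E_{P^\tau}e^{\ii g\cdot(v(x)-v(y))}=\Tr(G^zUG^{\bar z}U^*)=\sum_{j,l}|\bra jU\ket l|^2\sqrt{\lambda_j\lambda_l}\,(\lambda_j/\lambda_l)^{\ii\tau}.
\]
Since $\sqrt{\lambda\mu}\,|\log(\lambda/\mu)|\le\lambda+\mu$, this differs from its value at $\tau=0$ by at most $2|\tau|$. Averaging over Gaussian $g$ gives the same bound for $e^{-c|v(x)-v(y)|^2}$, for every $c\ge0$. Put $\ell=1-e^{-|v(x)-v(y)|^2/400}$. By the binomial theorem, $\E_{P^\tau}\ell^m\le\E_{P^0}\ell^m+2^{m+1}|\tau|$. Now $\ell\le1/4$ at distance at most $10$, and $\ell>1/2$ at distance above $20$. Markov's inequality finishes the proof.
\end{proof}

For a matrix $u$, write $\ket u=\sum_{x,y}u(x,y)\ket x\ket y$.

\begin{lemma}\label{lem:compare}
Let $u\succeq0$, let $v$ take values in $\R^K$, and let $(N_o)$ be a POVM on the second register with finitely many outcomes $o\in\R^K$. With $\ell(a)=1-e^{-|a|^2/20}$,
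\[
\sum_{x,y}|u(x,y)|^2\,\ell(v(x)-v(y))\le2\sum_{x,o}\bra u\big(\ket x\bra x\otimes N_o\big)\ket u\;\ell(v(x)-o).
\]
\end{lemma}
\begin{proof}
Let $W$ be the block row with blocks $u\bar N_o^{1/2}$, so that $WW^*=u^2$. Let $U=\diag(e^{\ii g\cdot v(x)})$, and let $U'$ act as $e^{\ii g\cdot o}$ on block $o$. The Araki--Yamagami inequality \cite{AY} states that $\|(AA^*)^{1/2}-(BB^*)^{1/2}\|_2^2\le2\|A-B\|_2^2$. Hence
\[
\|u-UuU^*\|_2^2\le2\|W-UWU'^*\|_2^2 .
\]
Average over $g\sim N(0,\I/10)$, using $\E|1-e^{\ii g\cdot a}|^2=2\ell(a)$.
\end{proof}

\section{Simultaneous Accuracy of the Pretty Good Measurement}

Let $\pi$ be a distribution with finite support $\mathcal X$. Each $x$ has a \textit{base state} $\beta_x$ and a \textit{sketch} $\phi_x$, both unit vectors in finite-dimensional spaces. Let $G_t$ be the Gram matrix of the ensemble $\beta_x\otimes\phi_x^{\otimes t}$. Put $u_t=G_t^{1/2}$, so that $P_t(x,y)=|u_t(x,y)|^2$ is the joint law for the PGM of this ensemble.

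\begin{theorem}\label{thm:pgm}
Let $M\ge1$, $\chi\ge1$ and $0<\eta\le1/10$, and put $\zeta=\eta/\log(2M/\eta)$. For $i\in[M]$ let $v_i:\mathcal X\to\Omega_i\subseteq\R^K$. Assume the following.
\begin{itemize}
\item[(A)] For each $i$, some measurement of the base state has finitely many outcomes $o\in\Omega_i$ and, for every $x$, gives $|o-v_i(x)|\le1$ except with probability $\eta/M$.
\item[(B)] For each $(o_1,\dots,o_M)\in\prod_i\Omega_i$, some measurement of the sketch estimates, for every $x$, all $M$ numbers $\min\{|v_i(x)-o_i|^2,100\}$ to within $\zeta$, except with probability $\eta/M$.
\item[(C)] $S(G_1)-S(G_0)\le\chi$.
\end{itemize}
Then for every integer $T\ge1$,
\[
\frac1T\sum_{t=1}^TP_t\Big[\max_i|v_i(x)-v_i(y)|>10\Big]=O\!\left(\eta+\frac\chi{\sqrt T}\right).
\]
\end{theorem}

The measurements in (A) may be mutually incompatible, and each may consume the base state. The PGM nevertheless uses only one base state.

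\subsection{Exchanging Sketches}

Let $\Psi_t=\ket{u_t}$, a unit vector on Alice's register $X$ and Bob's register $Y$. Define the isometry $V:X\to XQ$ by $\ket x\mapsto\ket x\ket{\phi_x}$. Thus $V=\sum_aV_a\otimes\ket a$, where the matrices $V_a=\diag(\langle a|\phi_x\rangle)$ are diagonal and
\[
\sum_aV_a^*V_a=\sum_aV_aV_a^*=\I,\qquad G_{t+1}=\sum_aV_aG_tV_a^* .
\]
If $\Pi_t$ is the support projector of $G_t$, then
\begin{equation}\label{eq:supp}
\Pi_{t+1}V_a\Pi_t=V_a\Pi_t .
\end{equation}
The Petz map $R_t=\sum_au_tV_a^*u_{t+1}^{-1}\otimes\ket a$, from $X$ to $X\bar Q$, satisfies $R_t^*R_t=\Pi_{t+1}$. Extend it to an isometry. Let the conjugate maps $\bar V:Y\to Y\bar Q$ and $\bar R_t:Y\to YQ$ act on Bob's side. By \eqref{eq:supp} and the identity $(A\otimes\bar B)\ket u=\ket{AuB^*}$,
\begin{equation}\label{eq:exact}
R_t\Psi_{t+1}=\bar V\Psi_t,\qquad \bar R_t\Psi_{t+1}=V\Psi_t .
\end{equation}
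So either party can locally lower $t$ by one and obtain a sketch of the other's variable. The next lemma shows that they can do so together, approximately. Put
\[
\Xi_t=V\bar V\Psi_t=\sum_{x,y}u_t(x,y)\ket x_X\ket{\bar\phi_y}_{\bar Q}\ket y_Y\ket{\phi_x}_Q,
\qquad
\gamma_t=\|R_{t+1}V\Psi_{t+1}-\Xi_t\|^2 .
\]

\begin{lemma}\label{lem:exchange}
The increments $s_t=S(G_{t+1})-S(G_t)$ are nonnegative and nonincreasing. Under (C),
\[
\frac1T\sum_{t=0}^T\gamma_t=O(\chi/\sqrt T).
\]
\end{lemma}
\begin{proof}
A unital channel does not decrease entropy, so $s_t\ge0$. Define
\begin{gather*}
A_{ab}(z)=V_bG_t^zV_a^*,\qquad B_{ab}(z)=G_{t+1}^zV_a^*G_{t+2}^{-z}V_bG_{t+1}^z,\\
h(z)=\sum_{a,b}\Tr\big(V_aG_t^{1-z}V_b^*\,B_{ab}(z)\big).
\end{gather*}
Regard $A(z)$ and $B(z)$ as vectors, with the direct sum of the Hilbert--Schmidt norms. Then $\gamma_t=\|A(\frac12)-B(\frac12)\|^2$.

On $\re z=1/2$, both are unit vectors, as one sees by summing first over $a$ and then over $b$. There $h(z)=\langle A(z),B(z)\rangle$. On $\re z=0$, $h(z)$ is the inner product of
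\[
\big(V_aG_{t+1}^{\bar z}V_bG_t^{1/2}\big)_{a,b}
\quad\text{and}\quad
\big(G_{t+2}^{-z}V_bG_{t+1}^zV_aG_t^{1/2-z}\big)_{a,b},
\]
each of norm at most one. So $|h|\le1$ on both lines.

At $z=0$ the support projectors drop out by \eqref{eq:supp} and its adjoint, both in $h$ and in each of the four terms of $h'$. Since the $V_a$ are diagonal, we obtain
\[
h(0)=1,\qquad h'(0)=S(G_t)-S(G_{t+1})+S(G_{t+2})-S(G_{t+1})=-(s_t-s_{t+1}).
\]
Lemma~\ref{lem:strip} shows that $s_t\ge s_{t+1}$. With $\theta=T^{-1/2}$, it also gives a $\tau\in[0,\theta]$ such that $z=\frac12+\ii\tau$ satisfies
\begin{equation}\label{eq:rot}
\|A(z)-B(z)\|^2=O\big((s_t-s_{t+1})/\theta\big).
\end{equation}

It remains to remove $\tau$. Let $U_t=G_t^{\ii\tau}$, extended by the identity on the kernel, and put
\[
e_t=\sum_b\|V_bG_t^z-U_{t+1}V_bu_t\|_2^2 .
\]
Let $(\lambda_j,\ket j)$ and $(\mu_l,\ket l)$ be the eigenpairs of $G_t$ and $G_{t+1}$. The matrix $c_{lj}=\sum_b|\bra lV_b\ket j|^2$ is doubly stochastic, and the distribution $\lambda_jc_{lj}$ has marginals $\lambda$ and $\mu$. Under this distribution, the ratio $r=\lambda_j/\mu_l$ satisfies $\E\log r=s_t$ and $\E r^{-1}\le1$. Using $|\log r|\le\log r+2/r$,
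\[
e_t=\E|r^{\ii\tau}-1|^2\le2\tau\,\E|\log r|\le2\tau(s_t+2)\le6\theta\chi .
\]
The same bound holds for $e_{t+1}$, with the same $\tau$. From the definitions, and because $R_{t+1}$ is an isometry,
\[
\|A(z)-U_{t+1}A(\tfrac12)\|^2=e_t,\qquad \|B(z)-U_{t+1}B(\tfrac12)\|^2\le e_{t+1}.
\]
With \eqref{eq:rot}, this gives $\gamma_t=O((s_t-s_{t+1})/\theta+\theta\chi)$. Sum over $t$ and telescope.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pgm}}

Fix $t\ge1$ and put $\kappa=\eta+\gamma_{t-1}+\gamma_t$. By Lemma~\ref{lem:exchange}, it suffices to bound the failure probability under $P_t$ by $O(\kappa)$.

\medskip\noindent\textbf{Step 1: a label that names a failed index.}
Let $q_0(x,y)=90$, and let $q_i(x,y)=\min\{|v_i(x)-v_i(y)|^2,100\}$ for $i\in[M]$. Draw independent exponential variables $g_0,\dots,g_M$ of rate $\log(2M/\eta)$. Let $\lab(x,y)$ be the index that maximizes $q_i(x,y)+g_i$, with ties going to the smallest index. This function is symmetric in $x$ and $y$. Call a pair \textit{unstable} if the winner leads by at most $2\zeta$.

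Condition on $i$ winning and on the other shifts. By memorylessness, the lead exceeds $2\zeta$ with probability at least $e^{-2\eta}$. So each pair is unstable with probability at most $2\eta$. Also, all shifts are at most $1$ except with probability $\eta$. We can therefore fix shifts in $[0,1]$ for which the unstable pairs have mass at most $5\eta$ under $P_{t-1}+P_t$. For these shifts,
\begin{equation}\label{eq:label}
\lab(x,y)=0\ \Rightarrow\ \max_{i\ge1}q_i(x,y)\le91,
\qquad
\lab(x,y)=i\ge1\ \Rightarrow\ q_i(x,y)\ge89 .
\end{equation}

Let $(L_i)_{i=0}^M$ be the following POVM on $X\bar Q$. Read $x$, apply to $\bar Q$ the conjugate of the measurement in (B) for the points $v_1(x),\dots,v_M(x)$, and compute the label from the estimates. On $\ket x\ket{\bar\phi_y}$ with $(x,y)$ stable, it returns $\lab(x,y)$ except with probability $\eta$. The conjugate POVM $(\bar L_i)$ on $YQ$ does the same on $\ket y\ket{\phi_x}$.

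\medskip\noindent\textbf{Step 2: both parties can measure the label.}
Write $\Psi=\Psi_{t+1}$. Define POVMs $A,A'$ on $X$ and $B$ on $Y$ by
\[
A_i=R_t^*L_iR_t,\qquad A_i'=R_{t+1}^*L_iR_{t+1},\qquad B_i=\bar A_i .
\]
By \eqref{eq:exact}, $R_t\bar R_t\Psi=R_tV\Psi_t$, which has squared distance $\gamma_{t-1}$ from $\Xi_{t-1}$. On $\Xi_{t-1}$, the outcomes of $L$ and $\bar L$ differ with probability $O(\eta)$. By \eqref{eq:move},
\begin{equation}\label{eq:agree}
\Pr\nolimits_{\Psi}[A\ne B]=O(\kappa).
\end{equation}
Next, $R_{t+1}V\Psi$ has squared distance $\gamma_t$ from $\Xi_t=VR_t\Psi$. Both $L_i$ and $V$ are block diagonal in $x$, so $L_iV=VL_i$. Thus $(L,B)$ has the same law on $VR_t\Psi$ as $(A,B)$ has on $\Psi$. Hence
\begin{equation}\label{eq:agree2}
\Pr\nolimits_{V\Psi}[A'\ne B]=O(\kappa).
\end{equation}

\medskip\noindent\textbf{Step 3: positive semidefinite pieces.}
Put
\[
\Phi_i=(A_i^{1/2}\otimes B_i^{1/2})\Psi=\ket{A_i^{1/2}u_{t+1}A_i^{1/2}},
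\qquad
\Phi_i'=(A_i')^{1/2}V\Psi .
\]
The coefficient matrix of $\Phi_i$ is positive semidefinite. For POVMs $C,C'$ on different registers of a state $\alpha$, the inequality $(1-\sqrt c)^2\le1-c$ on $[0,1]$ gives
\[
\sum_i\big\|C_i^{1/2}\alpha-(C_i^{1/2}\otimes C_i'^{1/2})\alpha\big\|^2\le\Pr\nolimits_\alpha[C\ne C'].
\]
Apply this with \eqref{eq:agree} and \eqref{eq:agree2} to consecutive terms of the sequence
\[
V\Phi_i,\qquad VB_i^{1/2}\Psi=B_i^{1/2}V\Psi,\qquad (A_i'^{1/2}\otimes B_i^{1/2})V\Psi,\qquad\Phi_i' .
\]
We obtain
\begin{equation}\label{eq:pieces}
\sum_i\|V\Phi_i-\Phi_i'\|^2=O(\kappa).
\end{equation}

\medskip\noindent\textbf{Step 4: on piece $i$, the estimator from (A) succeeds and the PGM fails.}
The vectors $\Psi$ and $\sum_x\sqrt{\pi_x}\ket x\ket{\beta_x}\ket{\phi_x}^{\otimes(t+1)}$ both purify $G_{t+1}$. So for each $i\ge1$ there is a POVM $N^i$ on $Y$ that, together with reading $X$, reproduces on $\Psi$ the joint law of $(x,o)$ in (A). In the unnormalized vector $\Phi_i$, let
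\begin{itemize}
\item $e_i$ be the weight of $\{|v_i(x)-o|^2>4\}$, when $X$ is read and $Y$ is measured with $N^i$;
\item $f_i$ be the weight of $\{|v_i(x)-v_i(y)|^2<60\}$, when $X$ and $Y$ are both read.
\end{itemize}
We claim that $\sum_{i\ge1}(e_i+f_i)=O(\kappa)$.

Define two effects on $YQ$. For $E_i$, measure $o$ with $N^i$, apply (B) to $Q$ with $o_i=o$, and flag if the $i$th estimate exceeds $2$. For $F_i$, read $y$, apply (B) with $o_i=v_i(y)$, and flag if the $i$th estimate is below $70$. The other points in (B) are arbitrary. Neither effect acts on $X$, and in $V\Phi_i$ the register $Q$ holds $\phi_x$ when $X$ holds $x$. Hence
\begin{equation}\label{eq:flags}
e_i\le2\bra{V\Phi_i}E_i\ket{V\Phi_i},\qquad f_i\le2\bra{V\Phi_i}F_i\ket{V\Phi_i}.
\end{equation}
By (A) and (B), $\bra{V\Psi}E_i\ket{V\Psi}\le2\eta/M$. Therefore
\[
\sum_{i\ge1}\bra{\Phi_i'}E_i\ket{\Phi_i'}=\sum_{i\ge1}\bra{V\Psi}A_i'\otimes E_i\ket{V\Psi}\le2\eta .
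\]
Also, $\sum_{i\ge1}\bra{\Phi_i'}F_i\ket{\Phi_i'}$ is the expectation of the effect $\sum_{i\ge1}L_i\otimes F_i$ on $R_{t+1}V\Psi$. On $\Xi_t$ that expectation is $O(\eta)$, by Step 1, \eqref{eq:label} and (B). By \eqref{eq:move}, it is $O(\kappa)$ on $R_{t+1}V\Psi$. The claim now follows from \eqref{eq:move}, \eqref{eq:pieces} and \eqref{eq:flags}.

\medskip\noindent\textbf{Step 5: the pieces are light.}
Put $m_i=\|\Phi_i\|^2$, and apply Lemma~\ref{lem:compare} to $\Phi_i$, $v_i$ and $N^i$. The loss $\ell$ is at least $0.95$ at squared distance $60$ or more, and at most $0.2$ at squared distance $4$ or less. So
\[
0.95\,(m_i-f_i)\le2\,(0.2\,m_i+e_i).
\]
Summing gives $\sum_{i\ge1}m_i=O(\kappa)$. This sum equals $\Pr_\Psi[A=B\ne0]$, so $\Pr_\Psi[A\ne0]=O(\kappa)$ by \eqref{eq:agree}. Since $R_t\Psi=\bar V\Psi_t$, Step 1 gives
\[
P_t[\lab(x,y)\ne0]\le\Pr\nolimits_\Psi[A\ne0]+O(\eta)=O(\kappa).
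\]
By \eqref{eq:label}, label $0$ implies that all $M$ distances are below $10$. \qed

\section{Shadow Tomography of $K$-outcome POVMs}

In both proofs the unknown state $\psi$ is pure, by Theorem~\ref{thm:purify}. We may also increase $K$ by appending zero effects to each POVM. In particular, we assume that $K$ exceeds a sufficiently large absolute constant.

\subsection{The Additive Bound}

We prove Theorem~\ref{thm:add}. Put $Z=K^{1/72}$. By appending zero effects, assume that $\log M$, $\log d$, $1/\epsilon$ and $\log K$ are all at most $Z$. This padding accounts for the additive term in the theorem.

We give a procedure that uses $O(K/\epsilon^2)$ copies and has error at most $2\epsilon$ on all measurements, except with probability $O(1/Z)$. The median trick for the distance $\max_id_{TV}$, with $O(1+\log(1/\delta)/\log K)$ repetitions, then gives error $6\epsilon$ and failure probability $\delta$. Rescaling $\epsilon$ proves the theorem.

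The procedure has three stages, each on fresh copies. Write $p_i=p_i(\psi)$.

\medskip\noindent\textbf{Stage 1: weights.}
Put $\Lambda=2Z^2$, and choose a power of two $k_0$ with $K/\Lambda\le k_0\le2K/\Lambda$. For each $i$, each $a$ and each $s\in\{1,2,4,\dots,k_0\}$, consider the following effect on $k_0$ copies: outcome $a$ occurs when $\mathcal M_i$ is applied to each of the first $s$ copies. Its expectation is $1-(1-p_{i,a})^s$. By Theorem~\ref{thm:binary}, we can estimate all these expectations to within $1/10$, except with probability $1/Z$, from $O(Z^2k_0)=O(K)$ copies.

Let $s_{i,a}$ be the largest $s$ whose estimate is at most $1/2$, or $1$ if there is none. If the estimates are accurate, then $s_{i,a}p_{i,a}\le1$. If moreover $s_{i,a}<k_0$, the estimate at $2s_{i,a}$ shows that $2s_{i,a}p_{i,a}\ge2/5$. In all cases $1/s_{i,a}\le5p_{i,a}+1/k_0$. The weights $w_{i,a}=Ks_{i,a}/k_0$ therefore satisfy
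\begin{equation}\label{eq:weights}
w_{i,a}\le K,\qquad w_{i,a}p_{i,a}\le\Lambda,\qquad\sum_a1/w_{i,a}\le2 .
\end{equation}

\medskip\noindent\textbf{Stage 2: norms.}
Assume \eqref{eq:weights}. Then $\|p_i\|_{w_i}^2\le\Lambda$ and $\sum_aw_{i,a}^2p_{i,a}^2\le\Lambda K$. Lemma~\ref{lem:coll}, with $c=0$ and $\lceil Z^{16}\sqrt K\rceil$ samples, estimates $\|p_i\|_{w_i}^2$ with variance $O(Z^{-13})$. Clip this estimate to $[0,\Lambda]$, which gives it bias $O(Z^{-13/2})$.

The mean of the clipped estimate, divided by $\Lambda$, is the expectation of an effect on a block of $\lceil Z^{16}\sqrt K\rceil$ copies. Estimate these $M$ expectations to within $Z^{-9}$ by Theorem~\ref{thm:binary}. This takes $O(Z^{20})$ blocks, or $O(Z^{36}\sqrt K)=O(K)$ copies. Except with probability $1/Z$, we obtain numbers $\nu_i$ with
\begin{equation}\label{eq:norms}
\big|\,\|p_i\|_{w_i}^2-\nu_i\big|\le Z^{-6}\qquad\text{for all }i .
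\end{equation}

\medskip\noindent\textbf{Stage 3: one collective measurement.}
Let $\mathcal S$ be the set of pure states that satisfy \eqref{eq:weights} and \eqref{eq:norms} for the values of $w$ and $\nu$ just obtained. It contains the true state except with probability $2/Z$. If it is empty, output anything.

Consider any finite ensemble $(\pi_x,\psi_x)$ in $\mathcal S$. We apply Theorem~\ref{thm:pgm} with $\eta=1/Z$ and
\begin{gather*}
\beta_x=\psi_x^{\otimes n},\quad n=\lceil1600K/\epsilon^2\rceil,\qquad
\phi_x=\psi_x^{\otimes r},\quad r=\lceil Z^{17}\rceil,\\
v_i(x)=\frac{10}\epsilon\sqrt{w_i}\,p_i(\psi_x),\qquad
\Omega_i=\Big\{\frac{10}\epsilon\sqrt{w_i}\,c\ :\ 0\le w_{i,a}c_a\le\Lambda\text{ for all }a\Big\}.
\end{gather*}
Here $\zeta\ge1/(3Z^2)$.

For (A), apply $\mathcal M_i$ to all $n$ copies. Clip coordinate $a$ of the empirical distribution at $\Lambda/w_{i,a}$, which can only reduce the error, and rescale it to a point of $\Omega_i$. Lemma~\ref{lem:hist}, with $t=\log(MZ)\le2Z$, gives (A).

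For (B), write $o_i=\frac{10}\epsilon\sqrt{w_i}\,c_i$. Then
\[
|v_i(x)-o_i|^2=\frac{100}{\epsilon^2}\Big(\|p_i(\psi_x)\|_{w_i}^2+\|c_i\|_{w_i}^2-2\Lambda\bra{\psi_x}C_i\ket{\psi_x}\Big),
\qquad C_i=\frac1\Lambda\sum_aw_{i,a}c_{i,a}E_{i,a}.
\]
Each $C_i$ is an effect. Replace the first term by $\nu_i$, and estimate the expectations of the $C_i$ to within $Z^{-7}$ by Theorem~\ref{thm:binary}. With failure probability $\eta/M$, this needs $O(Z^{16})\le r$ copies. The total error is at most $100Z^2(Z^{-6}+4Z^{-5})\le\zeta$.

For (C), subadditivity gives $S(G_1)-S(G_0)\le r\log d^2\le4Z^{18}=:\chi$.

Take $T=\lceil Z^{38}\rceil$. Choose $t\in[T]$ uniformly and apply the PGM to $n+rt=O(K/\epsilon^2)$ copies. By Theorem~\ref{thm:pgm}, except with probability $O(1/Z)$, the outcome $y$ satisfies $\|p_i(\psi_x)-p_i(\psi_y)\|_{w_i}\le\epsilon$ for all $i$. By \eqref{eq:tv}, the same bound holds in total variation distance.

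The ensemble was arbitrary. Lemma~\ref{lem:minimax}, for the single pseudometric $\max_id_{TV}(p_i(\psi),p_i(\psi'))$, gives a measurement with error $2\epsilon$ and failure probability $O(1/Z)$ on every state of $\mathcal S$. Stage 3 performs this measurement and outputs the distributions of the state it returns. \qed

\subsection{The Dimension-Free Bound}\label{sec:free}

Put $n=\lceil160^2(K+K^{2/3}\log M)/\epsilon^2\rceil$ and $\eta=K^{-1/100}$.

\begin{lemma}\label{lem:block}
Let $(\pi_x,\psi_x)$ be a finite ensemble, and give each $x$ an index $i(x)\in[M]$. Choose $k\in\{n,\dots,2n-1\}$ and $\tau\in[0,\eta^2]$ uniformly. The outcome $y$ of the $\tau$-rotated PGM for $(\pi_x,\psi_x^{\otimes k})$ satisfies
\[
\Pr\big[d_{TV}\big(p_{i(x)}(\psi_x),p_{i(x)}(\psi_y)\big)>\epsilon\big]=O(\sqrt\eta).
\]
\end{lemma}

Theorem~\ref{thm:free} follows from this lemma. Apply Lemma~\ref{lem:minimax} to the $M$ pseudometrics $d_{TV}(p_i(\psi),p_i(\psi'))$, letting $x$ range over pairs of a state and an index. We get one measurement on $2n$ copies that, for every state and every $i$, has error at most $2\epsilon$ except with probability $O(K^{-1/200})$. Repeat it $O(1+\log(M/\delta)/\log K)$ times and apply the median trick separately for each $i$. Each index then has error above $6\epsilon$ with probability at most $\delta/M$. Take a union bound and rescale $\epsilon$.

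\begin{proof}[Proof of Lemma~\ref{lem:block}]
Write $p_x=p_{i(x)}(\psi_x)$. Define the \textit{class} of $x$ by
\[
J(x)=(i(x),H(x)),\qquad H(x)=\{a:p_{x,a}>K^{-0.1}\}.
\]
There are at most $M(K+1)^{K^{0.1}}$ classes. Within a class $(i,H)$, use the weights $w_a=K^{0.1}$ for $a\in H$ and $w_a=K$ otherwise. Then $w_a\le K$ and $w_ap_{x,a}\le K^{0.9}$, and $w_a\ge w_a^{p_x}$ in the notation of Lemma~\ref{lem:test}. Put $v(x)=\frac{40}\epsilon\sqrt w\,p_x$.

\medskip\noindent\textbf{An ideal experiment.}
For $\alpha\in\R^K$ let $\ket\alpha$ be the $K$-mode coherent state, so that $|\langle\alpha|\alpha'\rangle|^2=e^{-|\alpha-\alpha'|^2}$. Let $\phi_x$ consist of $s=\lceil\eta^{-3}\rceil$ copies of $\ket{v(x)/10}$. We regard these finitely many vectors as lying in their span. Choose $t$ uniformly from $[T]$, where $T=\lceil\eta^{-10}\rceil$. In the ideal experiment, the learner is told $J(x)$ and receives $\psi_x^{\otimes k}\otimes\phi_x^{\otimes t}$. It applies the $\tau$-rotated PGM for the prior conditioned on that class.

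Fix $k$ and a class. We check the hypotheses of Theorem~\ref{thm:pgm} for the single function $v$, with $\Omega=\R^K$ and $\beta_x=\psi_x^{\otimes k}$.

Condition (A) holds for the rescaled empirical distribution $o$, by Lemma~\ref{lem:hist}.

For (B), given any point $o$, project each of the $s$ coherent states onto $\ket{o/10}$. Each projection succeeds with probability $e^{-|v(x)-o|^2/100}$. The quantity to be estimated is a $100e$-Lipschitz function of this probability. By Hoeffding's inequality, $O(\zeta^{-2}\log(1/\eta))\le s$ trials suffice.

For (C), $S(G_1)-S(G_0)$ is the entropy of the sketch conditioned on the base system. By data processing, it is at most the entropy of the sketch conditioned on the outcome $o$ from (A). Given $o$, displace each coherent state by $-o/10$. Its mean photon number, averaged over $x$ and $o$, is then $\E|v(x)-o|^2/100\le1$. A $K$-mode state with mean photon number $\bar n$ has entropy at most
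\[
\bar n\log(K+1)+\log\Tr(K+1)^{-\hat n}=\bar n\log(K+1)+K\log(1+1/K),
\]
by the Gibbs variational principle, where $\hat n$ is the number operator. By subadditivity, $S(G_1)-S(G_0)\le s(\log(K+1)+1)\le\eta^{-4}=:\chi$.

Theorem~\ref{thm:pgm} now shows that the unrotated PGM has $|v(x)-v(y)|>10$ with probability $O(\eta)$. Apply Lemma~\ref{lem:rotate} with $2^m=\Theta(\eta^{-1/2})$. In the ideal experiment we get $\|p_x-p_y\|_w\le\epsilon/2$, except with probability $O(\sqrt\eta)$.

\medskip\noindent\textbf{A test that detects failure.}
Extend both the real and the ideal experiment as follows. After obtaining $y$, draw a string $c$ of $r=\lceil K^{0.55}/\epsilon^2\rceil$ samples from $p_{i(x)}(\psi_y)$, and run the test of Lemma~\ref{lem:test} for $p_x$ on $c$. The test errs with probability $O(K^{-0.05})$. Since $w\ge w^{p_x}$, it rejects with probability $O(\sqrt\eta)$ in the ideal experiment. In the real experiment, the probability we want to bound is at most twice the rejection probability. It remains to compare the two laws of $(x,c)$.

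\medskip\noindent\textbf{Removing the side information.}
Fix $k$, $t$ and a class $j=(i,H)$, with conditional prior $\pi^j$. Put $\vartheta_x=\psi_x^{\otimes k}\otimes\phi_x^{\otimes t}$. Let $q_y(c)$ be the probability of $c$ under $p_i(\psi_y)^{\otimes r}$, and define
\[
\rho_c=\sum_y\pi^j_yq_y(c)\ket{\vartheta_y}\bra{\vartheta_y},\qquad
\sigma_c=\sum_y\pi_yq_y(c)(\ket{\psi_y}\bra{\psi_y})^{\otimes k}\otimes\I .
\]
Let $\rho=\sum_c\rho_c$ and $\sigma=\sum_c\sigma_c$. The support of $\rho_c$ lies in that of $\sigma_c$. For $z=\frac12+\ii\tau$, put $F_c=\sigma_c^z\sigma^{-z}$ and $F_c'=\rho_c^z\rho^{-z}$. Given the class, the pair $(x,c)$ has probability $\pi_x^j\|F_c\vartheta_x\|^2$ in the real experiment and $\pi_x^j\|F_c'\vartheta_x\|^2$ in the ideal one. So the real rejection probability is at most twice the ideal one, plus twice
\[
\sum_{x,c}\pi_x^j\|(F_c-F_c')\vartheta_x\|^2=\sum_c\|F_c\rho^z-\rho_c^z\|_2^2=2(1-\re h(z)),
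\]
where
\[
h(z)=\sum_c\Tr\big(\rho_c^{1-z}\sigma_c^z\sigma^{-z}\rho^z\big).
\]
On $\re z=1/2$, $h$ is the inner product of the unit vectors $(\rho_c^z)_c$ and $(F_c\rho^z)_c$. On $\re z=0$, the term indexed by $c$ has modulus at most $\Tr\rho_c$. Moreover $h(0)=1$ and
\[
-h'(0)=\sum_cD(\rho_c\|\sigma_c)-D(\rho\|\sigma)=:\Delta .
\]
By Lemma~\ref{lem:strip}, the additional term is $O(\Delta/\eta^2)$ on average over $\tau$.

Write $D_j(k)=D(\rho\|\sigma)$. The families $(\rho_c)$ and $(\sigma_c)$ arise from the operators $\rho$ and $\sigma$ for $k+r$ copies by measuring $r$ of the copies. Data processing gives $\Delta\le D_j(k+r)-D_j(k)$.

Let $B^k$ denote the first $k$ copies and $Q$ the $t$ sketches. Put $g(k)=S(JQ|B^k)$, evaluated under the prior $\pi$. Then
\[
\E_jD_j(k)=S(B^k)-S(B^kQ|J)=S(J)-g(k).
\]
By strong subadditivity, $g$ is nonincreasing. It is nonnegative, because further conditioning on $x$ makes it zero. Telescoping over $k$ yields
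\[
\E_{k,j}\Delta\le\frac1n\sum_{k=n}^{2n-1}\big(g(k)-g(k+r)\big)\le\frac rn\,g(n).
\]
By the monotonicity in Lemma~\ref{lem:exchange}, $S(Q|B^nJ)\le t\chi$. Thus $g(n)\le S(J)+T\chi=O(\log M+K^{0.14})$. On average, the additional term is therefore
\[
O\!\left(\frac{r\,g(n)}{n\eta^2}\right)=O\!\left(\frac{K^{0.57}(\log M+K^{0.14})}{K+K^{2/3}\log M}\right)=O(K^{-0.09}).
\]
Hence the test rejects with probability $O(\sqrt\eta)$ in the real experiment too.
\end{proof}

\subsection{An Exemplary Application}

Consider an $n$-qubit state and the $3^n$ ways of measuring each qubit in the $X$, $Y$ or $Z$ basis. Here $K=2^n$ and $M=3^n$. By Theorem~\ref{thm:free}, the full outcome distributions of all these measurements can be learned from $O(2^n/\epsilon^2)$ copies, for every $\epsilon$. For $\epsilon\ge1/\poly(n)$, Theorem~\ref{thm:add} gives the same bound for a much longer list: all circuits of a fixed polynomial size over a finite gate set, each followed by a computational-basis measurement.

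In both cases, the computational basis alone requires $\Omega(2^n/\epsilon^2)$ copies. The bounds obtained from \cite{COPW} and from \cite{JHL,GPSTW} are $O(2^n\sqrt n/\epsilon^3)$ and $O(4^n/\epsilon^2)$, respectively.

\section{The Lower Bound}

We need only the classical lower bound, which Gong and Aaronson also point out. For $\epsilon$ below an absolute constant, learning a distribution on $[K]$ to total variation distance $\epsilon$, with probability $2/3$, takes $\Omega(K/\epsilon^2)$ samples \cite{Can}.

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
The upper bounds are Theorems~\ref{thm:add} and~\ref{thm:free}. For the lower bound, let $\rho=\sum_{a\le K}p_a\ket a\bra a$. Let every $\mathcal M_i$ be the computational-basis measurement, with the outcomes $K,\dots,d$ merged. Then $p_i(\rho)=p$. Any measurement of $\rho^{\otimes N}$ can be simulated from $N$ samples of $p$, so $N=\Omega(K/\epsilon^2)$.
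\end{proof}

\section{Open Problems}

We have found the sample complexity of Problem~\ref{prob}, up to a constant, in the two regimes of Corollary~\ref{cor:tight}. Several questions remain.

\textbf{Tight Bounds for All $K$.}

(1) Do $O((K+\log M)/\epsilon^2)$ copies always suffice? This would follow from a bound of $O(\log m/\epsilon^2)$ for $m$ two-outcome measurements. Our method needs a sketch that is much cheaper than the base state, and we have none when $K=2$.

(2) Can the dependence on $d$ be removed from Theorem~\ref{thm:add}, and how far can its exponent be lowered?

\textbf{Online Procedures.}

(3) How much of the improvement survives when the measurements arrive one at a time, as they may in \cite{GA}?

\textbf{Computational Complexity.}

(4) Li \cite{Li} recently gave a polynomial-time procedure with polylogarithmic sample complexity for observables specified by circuits. Can the leading term $O(K/\epsilon^2)$ be attained in polynomial time?

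\end{document}
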